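\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathrm{D}}
\newcommand{\DO}{\mathrm{DO}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\nt}{\widetilde n}
\newcommand{\ts}{\tau^\star}
\newcommand{\fs}{f^\star}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of excess risk control\\ for fairness-aware functional classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
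\maketitle

\begin{abstract}
Hu, Xue, Lin and Yu bounded the excess risk of Fair-FLDA, a classifier for Gaussian
functional data under a disparity constraint. Their proof follows each estimated
eigenvalue, eigenfunction and score separately and takes about thirty lemmas. We prove
their general theorem and its explicit rates with three. The main step treats the
truncated inverse of the sample covariance as a single operator, and controls it by one
concentration inequality and two algebraic identities. No eigenvalue spacing is needed.
The restriction on the truncation level and the three smoothness regimes disappear, and
the faster of the two original rates holds for the whole range of parameters.
\end{abstract}

\section{Introduction}

Linear discriminant analysis for curves requires the inverse of a compact covariance
operator. The usual remedy is to invert the sample covariance on its leading $J$
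eigenfunctions only. When the eigenfunctions are known, excess risk rates are given by
\citet{wang}. Fairness adds a second layer: the optimal rule under a disparity
constraint uses group-wise thresholds \citep{zengbayes}, and these must also be
estimated \citep{zengminimax,hou}.

\citet{hu} handle both difficulties together. Their main result is an excess risk bound
for general bilinear disparities (their Theorem~5), which they turn into explicit rates
for the disparity of opportunity (their Corollary~6). The theorem is proved by adapting
the proof of the corollary, so we treat the two together. We know of no other proof of
either. Most of the original argument expands the estimated eigenfunctions one at a
time, in the manner of \citet{hall}, and sums the resulting errors case by case.

Our tools come from neighbouring problems. Measuring the covariance error relative to a
ridge-regularised covariance is standard for spectral methods in regression
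\citep{blanchard}. The closest work is on principal component regression:
\citet{hucker} use this change of norm, and \citet{wahl} deals with small gaps by
comparing with a lower truncation level. Their bounds involve the norm of the regression
slope, whose analogue here may be infinite. To bound the bias we use a weighted form of
the argument of \citet{davis}, in the gap-free version of \citet[Lemma~B.3]{allenzhu}.
The concentration inequality is due to \citet{koltchinskii}, and we include the short
proof of \citet{zhivotovskiy}. The fact that a bounded score density makes the excess
risk quadratic is the familiar margin phenomenon \citep{audibert,gadat}.

\subsection{List of contributions}

Firstly, we estimate the log-likelihood ratio without estimating any individual
eigenfunction (Lemma~\ref{l:score}). The estimated direction is compared with the
population direction cut off at eigenvalue $3\lambda_J$, rather than $\lambda_J$. This
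creates a wide spectral gap, at the cost of a constant factor in the bias.

Secondly, we measure the error of the score in $L^2$. The score and its error are
jointly normal, so regressing one on the other gives the quadratic risk bound
(Lemma~\ref{l:compare}). No exceptional set of test curves has to be carried through
the proof.

Finally, the shorter argument gives better rates under weaker assumptions
(Corollary~\ref{cor}). It also locates a narrow band of tolerance levels where one
intermediate inequality of the original theorem needs a correction
(Remark~\ref{rem}). The final bound is unaffected.

\medskip\noindent\textbf{Notation.}
Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the
constants in the assumptions. For a failure probability $\eta\in(0,1/2)$ we put
$t=\log(1/\eta)$. The symbol $\|\cdot\|$ denotes the norm of $L^2([0,1])$ or the
operator norm, $\preceq$ is the order on self-adjoint operators, and
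$(u\otimes u)x=\ip ux u$. The indices $a,y$ range over $\{0,1\}$. Results of
\citet{hu} are numbered as in the arXiv version.

\section{Fair Bayes optimal classifier}

\subsection{Problem setup}

An observation consists of a curve $X\in L^2([0,1])$, a binary sensitive feature $A$
and a binary label $Y$. Let $\pi_{a,y}=\PP(A=a,Y=y)>0$, let $P_{a,y}$ be the law of
$X$ given $(A,Y)=(a,y)$, and let $\|\cdot\|_{a,y}$ be the norm of $L^2(P_{a,y})$. The
laws $P_{a,0}$ and $P_{a,1}$ are assumed equivalent, and
$L_a=\log(\mathrm dP_{a,1}/\mathrm dP_{a,0})$. A classifier $f$ predicts $1$ with
probability $f(x,a)$, and $R(f)$ is its probability of error. A bilinear disparity has
the form
\[
\D(f)=\sum_a\Big\{s_a\int f(\cdot,a)\dd P_{a,1}+b_a\int f(\cdot,a)\dd P_{a,0}\Big\}.
\]
The disparity of opportunity $\DO$ has $s_a=2a-1$ and $b_a=0$. Given $\delta\ge0$, the
aim is to minimise $R(f)$ subject to $|\D(f)|\le\delta$.

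\subsection{The optimal rule}

Define weights and a family of classifiers by
\[
q_{a,0}(\tau)=\pi_{a,0}+\tau b_a,\qquad q_{a,1}(\tau)=\pi_{a,1}-\tau s_a,\qquad
g_\tau(x,a)=\ind\{q_{a,1}(\tau)e^{L_a(x)}\ge q_{a,0}(\tau)\}.
\]
Write $\D(\tau)=\D(g_\tau)$. Let $\ts$ minimise $|\tau|$ subject to
$|\D(\tau)|\le\delta$; as in \citet{hu}, its existence is part of the setting for a
general $\D$. Put $\fs=g_{\ts}$. The fairness-aware excess risk \citep{zengminimax} is
\[
d_E(f,\fs)=\sum_a\int (f-\fs)(\cdot,a)\,\{q_{a,0}(\ts)-q_{a,1}(\ts)e^{L_a}\}\dd P_{a,0}\ \ge 0 .
\]
Call $\tau$ \emph{regular} if $(q_{a,0}(\tau),q_{a,1}(\tau))\ne(0,0)$ for both $a$.
Every $\tau$ is regular when $s_ab_a\ge0$ for both $a$, as is the case for the three
disparities studied by \citet{hu}.

\begin{proposition}\label{prop}
Suppose that $L_a(X)$ has no atoms under $P_{a,0}$. Then $\D(\cdot)$ is
non-increasing, it is continuous at regular points, and every classifier $f$ satisfies
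\begin{equation}\label{eq:decomp}
R(f)-R(\fs)=d_E(f,\fs)+\ts\{\D(\fs)-\D(f)\}.
\end{equation}
If $\ts$ is regular, then $\ts\D(\ts)=|\ts|\delta$, and $\fs$ minimises $R(f)$ subject
to $|\D(f)|\le\delta$.
\end{proposition}

This is Theorem~2 of \citet{hu}, with regularity made explicit (it cannot be omitted,
see Appendix~\ref{app:ex}). Appendix~\ref{app:bayes} gives the usual Lagrangian proof.

\subsection{Fair functional linear discriminant analysis}

From now on $P_{a,y}$ is Gaussian, with mean $\mu_{a,y}$ and covariance operator
$K_a=\sum_j\lambda_{a,j}\phi_{a,j}\otimes\phi_{a,j}$, where the eigenvalues are in
decreasing order. Put $\Delta_a=\mu_{a,1}-\mu_{a,0}$ and
$m_a=(\mu_{a,0}+\mu_{a,1})/2$. By the Cameron--Martin theorem, equivalence of the two
laws means that $\Delta_a=K_a^{1/2}h_a$ with $h_a$ in the closed span of the
$\phi_{a,j}$, and then
\[
L_a(x)=\sum_j\lambda_{a,j}^{-1}\ip{\Delta_a}{\phi_{a,j}}\ip{x-m_a}{\phi_{a,j}},\qquad
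L_a(X)\sim N\big((y-\tfrac12)\|h_a\|^2,\|h_a\|^2\big)\text{ under }P_{a,y}.
\]
Fair-FLDA uses two independent i.i.d.\ samples: a training sample of size $\nt$ and a
calibration sample of size $n$. Their cell counts are $\nt_{a,y}$ and $n_{a,y}$.

\smallskip\noindent\textbf{S1.} From the training sample compute
$\wh\pi_{a,y}=\nt_{a,y}/\nt$ and the cell means $\wh\mu_{a,y}$, and from these
$\wh\Delta_a$ and $\wh m_a$. Let $\wh K_a$ be the average of the two unbiased sample
covariances in group $a$, with weights proportional to $\nt_{a,y}$. With
$(\wh\lambda_{a,j},\wh\phi_{a,j})$ its eigenpairs, set
\[
G_a=\sum_{j\le J}\wh\lambda_{a,j}^{-1}\,\wh\phi_{a,j}\otimes\wh\phi_{a,j},\qquad
\wh w_a=G_a\wh\Delta_a,\qquad \wh L_a(x)=\ip{\wh w_a}{x-\wh m_a}.
\]

\noindent\textbf{S2.} Define $\wh q_{a,y}(\tau)$ with $\wh\pi$ in place of $\pi$, and let
$\wh g_\tau(x,a)=\ind\{\wh q_{a,1}(\tau)e^{\wh L_a(x)}>\wh q_{a,0}(\tau)\}$. Let
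$\wh\D(\tau)$ be $\D(\wh g_\tau)$ with each $P_{a,y}$ replaced by the empirical law of
its calibration cell (zero for an empty cell). Choose $\wh\tau$ to minimise $|\tau|$
subject to $|\wh\D(\tau)|\le\delta$, and return $\wh f=\wh g_{\wh\tau}$.

\smallskip
Since $\wh\D$ is a step function, this minimiser may fail to exist, for instance when
$\delta=0$. We therefore allow a slightly larger set of outputs.

\begin{definition}
Let $I(\tau)$ be the smallest interval containing $\wh\D(\tau-)$, $\wh\D(\tau)$ and
$\wh\D(\tau+)$. We call $\wh\tau$ \emph{admissible} if
\[
\textup{(A)}\quad |\wh\D(\tau)|>\delta\ \text{ whenever }|\tau|<|\wh\tau|,\qquad\qquad
\textup{(B)}\quad I(\wh\tau)\cap[-\delta,\delta]\neq\emptyset .
\]
\end{definition}

The minimiser in \textbf{S2} is admissible whenever it exists, and so is a point of
least modulus satisfying (B). For $\DO$ there is always such a point, because
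$\wh\D(-1)\ge0\ge\wh\D(1)$. All results below hold for every admissible $\wh\tau$.

\section{Theoretical properties}

\begin{assumption}[Class probabilities]\label{a1}
$\pi_{a,y}\ge C_p>0$ for all $a,y$.
\end{assumption}

\begin{assumption}[Gaussian processes]\label{a2}
For some $\alpha>1$ and $\beta>(\alpha+1)/2$, and for both $a$,
\[
\lambda_{a,j}\asymp j^{-\alpha},\qquad \|h_a\|\gtrsim1,\qquad
|\ip{\Delta_a}{\phi_{a,j}}|\lesssim j^{-\beta}.
\]
\end{assumption}

It follows that $\|h_a\|\asymp1$. \citet{hu} work with
$\lambda_{a,j}\lesssim j^{-\alpha}$ and the spacing condition
$\lambda_{a,j}-\lambda_{a,j+1}\gtrsim j^{-\alpha-1}$. Summing the latter gives
$\lambda_{a,j}\gtrsim j^{-\alpha}$, so Assumption~\ref{a2} is weaker. In particular it
allows repeated eigenvalues.

\begin{theorem}[Excess risk control]\label{thm}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\delta\ge0$ and $\eta\in(0,1/2)$, and
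let $X_{a,y}\sim P_{a,y}$ be independent of the data. Let
$\epsilon_\pi,\epsilon_L,\epsilon_\D>0$ be such that, with probability at least
$1-\eta/3$,
\begin{equation}\label{eq:hyp}
\max_{a,y}|\wh\pi_{a,y}-\pi_{a,y}|\le\epsilon_\pi,\quad
\max_{a,y}|(\wh L_a-L_a)(X_{a,y})|\le\epsilon_L,\quad
\sup_\tau|\wh\D(\tau)-\D(\tau)|\le\epsilon_\D .
\end{equation}
For positive constants $c_1,c_2,C_\D,\gamma,\xi_0$, consider the conditions
\begin{itemize}
\item[(i)] $\D(0)\notin(\delta-\epsilon_\D,\delta]\cup[-\delta,-\delta+\epsilon_\D)$;
\item[(ii)] $q_{a,y}(\ts)\ge c_1$ and $|s_a|,|b_a|\le c_2$ for all $a,y$;
\item[(iii)] $|\D(\ts+\xi)-\D(\ts)|\ge C_\D|\xi|^{1/\gamma}$ for $|\xi|\le\xi_0$.
\end{itemize}
Assume (ii) and (iii), and write $\epsilon_\tau=|\wh\tau-\ts|$. With probability at
least $1-\eta$ the following hold.
\begin{enumerate}
\item $d_E(\wh f,\fs)\lesssim(\epsilon_\pi+\epsilon_L+\epsilon_\tau)^2$.
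\item If $\ts=0$, then $R(\wh f)-R(\fs)=d_E(\wh f,\fs)$, and (i) implies
$\epsilon_\tau=0$.
\item If $\epsilon_\pi+\epsilon_\D\le c_0$, a small constant, then
$\epsilon_\tau\lesssim\epsilon_\D^\gamma$ and
\begin{equation}\label{eq:risk}
|R(\wh f)-R(\fs)|\le d_E(\wh f,\fs)+C|\ts|\sqrt{t/n}
+C(\epsilon_\pi+\epsilon_L+\epsilon_\D^\gamma)^2\,\ind\{\delta<|\D(0)|\le\delta+\epsilon_\D\}.
\end{equation}
\end{enumerate}
In particular, under (i)--(iii) and for errors of any size,
\begin{equation}\label{eq:final}
|R(\wh f)-R(\fs)|\lesssim
\big(\epsilon_\pi+\epsilon_L+\epsilon_\D^\gamma\ind\{\ts\ne0\}\big)^2+|\ts|\sqrt{t/n}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem}
This is Theorem~5 of \citet{hu}, whose $\epsilon_\eta$ is our $\epsilon_L$, without
their restriction $\eta<\epsilon_\pi+\epsilon_L+\epsilon_\tau$. The smallness in part~3
is implicit there: (iii) is a local condition, and their proof uses
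$\epsilon_\pi,\epsilon_\tau\ll1$. They state \eqref{eq:risk}, up to a constant, without
the last term. That term vanishes outside the band
$\delta<|\D(0)|\le\delta+\epsilon_\D$, and inside the band it has the order of their
bound on $d_E$. Appendix~\ref{app:ex} shows that the inequality is false without it.
The bound \eqref{eq:final} is exactly the one their theorem gives.
\end{remark}

For the disparity of opportunity, conditions (ii) and (iii) always hold and all three
errors can be bounded.

\begin{corollary}[Disparity of opportunity]\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\D=\DO$ and $\delta\ge0$. For a
sufficiently large constant $C_0$, put
\[
r^2=\frac{J+t}{\nt}+J^{\alpha-2\beta+1},\qquad \bar r=C_0\big(r+\sqrt{t/n}\big).
\]
\begin{enumerate}
\item For every $J$ and $\eta\in(0,1/2)$, with probability at least $1-\eta$,
\[
d_E(\wh f,\fs)\lesssim r^2+\frac tn\,\ind\{|\DO(0)|>\delta-\bar r\}.
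\]
\item Fix the model and $\delta$. If $n\asymp\nt\asymp N\to\infty$, $J\to\infty$ and
$J/N\to0$, then
\[
d_E(\wh f,\fs)=O_{\mathrm p}\big(J/N+J^{\alpha-2\beta+1}\big),\qquad
|R(\wh f)-R(\fs)|\le d_E(\wh f,\fs)+|\ts|\,O_{\mathrm p}(N^{-1/2}).
\]
\end{enumerate}
\end{corollary}

Corollary~6 of \citet{hu} requires $J^{2\alpha+2}\lesssim\nt$, with further logarithmic
factors. In place of $r^2$ it has the larger quantity
$J^k\,t\log(\nt/\eta)/\nt+tJ^{\alpha-2\beta+1}$, where $k\ge1$ equals
$\alpha-2\beta+4$, $2$ or $1$ according to the size of $\beta$. It also assumes (i),
for a window whose width their proof determines up to a constant factor. Under (i) with
$\epsilon_\D\ge\bar r$, our indicator equals their $\ind\{\ts\ne0\}$.

For $\beta<(3\alpha+2)/2$, their choice $J\asymp N^{1/(2\alpha+2)}$ in part~2 gives
their rate $N^{(\alpha-2\beta+1)/(2\alpha+2)}$. The choice
$J\asymp N^{1/(2\beta-\alpha)}$ gives
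\[
d_E(\wh f,\fs)=O_{\mathrm p}\big(N^{(\alpha-2\beta+1)/(2\beta-\alpha)}\big)
\qquad\text{for every }\beta>(\alpha+1)/2 .
\]
They obtain this rate for $\beta\ge(3\alpha+2)/2$, and for smaller $\beta$ it is
strictly faster than theirs. The exponent is the one found by \citet{wang} for known
eigenfunctions.

\section{Conclusion}

The risk of Fair-FLDA depends on the estimated eigenfunctions only through one linear
score. Bounding that score directly removes the eigenfunction expansions from the proof,
together with the conditions they required. We have considered only upper bounds, and
only fully observed Gaussian curves.

\appendix
\section*{Appendices}

Besides elementary facts about normal laws and the min--max principle for eigenvalues,
we use only Hoeffding's inequality and the Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality \citep{massart}. For $m$ i.i.d.\ observations, these bound by $2e^{-2mx^2}$
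the probability that a sample proportion, respectively the empirical distribution
function in supremum norm, deviates from its mean by more than $x$.
Appendix~\ref{app:ex} is not used in the proofs.

\section{Proof of Proposition~\ref{prop}}\label{app:bayes}

Conditioning on $(A,Y)$ gives
\[
R(f)+\tau\D(f)=\PP(Y=1)+\sum_a\int f(\cdot,a)\{q_{a,0}(\tau)-q_{a,1}(\tau)e^{L_a}\}\dd P_{a,0}.
\]
This proves \eqref{eq:decomp} and shows that $g_\tau$ minimises $R+\tau\D$. Adding the
optimality inequalities for $g_\tau$ and $g_{\tau'}$ gives
$(\tau-\tau')\{\D(\tau)-\D(\tau')\}\le0$. At a regular $\tau$ the sets
$\{q_{a,1}(\tau)e^{L_a}=q_{a,0}(\tau)\}$ are null, so $\D(\cdot)$ is continuous there
by dominated convergence.

Let $\ts$ be regular. If $\ts>0$, then minimality and monotonicity give $\D>\delta$ on
$[0,\ts)$, so $\D(\ts)=\delta$. Likewise $\D(\ts)=-\delta$ if $\ts<0$. Hence both terms
on the right of \eqref{eq:decomp} are non-negative when $|\D(f)|\le\delta$. \qed

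\section{Proofs for excess risk control}

\subsection{Proof of Theorem~\ref{thm}}

Replacing $(s_a,b_a,\tau)$ by $(-s_a,-b_a,-\tau)$ if necessary, we assume $\D(0)\ge0$.
By (ii) and Proposition~\ref{prop}, we then have $\ts\ge0$ and
$0\le\D(\ts)\le\delta$, with $\D(\ts)=\delta$ if $\ts>0$.

\medskip\noindent\textbf{Step 1: Two events.}
Let $\mathcal E$ be the event, depending on the data only, that \eqref{eq:hyp} holds
with its middle inequality replaced by
$\max_{a,y}\|\wh L_a-L_a\|_{a,y}\le3\epsilon_L$. Given the data,
$W=(\wh L_a-L_a)(X_{a,y})$ is normal. If its second moment exceeds $9\epsilon_L^2$,
then its mean exceeds $\epsilon_L$ in modulus or its standard deviation exceeds
$2\epsilon_L$. In either case $|W|>\epsilon_L$ with conditional probability at least
$1/2$. Hence $\PP(\mathcal E^c)\le2\eta/3$.

Given the training sample, each set $\{\wh g_\tau(\cdot,a)=1\}$ is empty, the whole
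space, or the preimage of a half-line under $\wh L_a$. If $t\le cn$, Hoeffding's
inequality for the counts and the DKW inequality in each cell therefore give an event
$\mathcal C$, of probability at least $1-\eta/3$, on which $n_{a,y}\ge C_pn/2$ for all
$a,y$ and
\begin{equation}\label{eq:dkw}
\sup_\tau|\wh\D(\tau)-\D(\wh g_\tau)|\lesssim\sqrt{t/n}.
\end{equation}
If $t>cn$, then \eqref{eq:dkw} is trivial and we let $\mathcal C$ be the sure event. We
show that all conclusions hold almost surely on $\mathcal E\cap\mathcal C$.

\medskip\noindent\textbf{Step 2: Upper bound on $d_E$.}
If $\tau'=\ts-\xi_0$ is positive, the optimality of $g_{\tau'}$ for $R+\tau'\D$ and
(iii) give
\[
1\ge R(\fs)-R(g_{\tau'})\ge\tau'\{\D(\tau')-\D(\ts)\}\ge\tau'C_\D\xi_0^{1/\gamma}.
\]
Thus $\ts\lesssim1$ and $q_{a,y}(\ts)\asymp1$. Moreover
$|\wh q_{a,y}(\wh\tau)-q_{a,y}(\ts)|\le\epsilon_\pi+c_2\epsilon_\tau$.
Lemma~\ref{l:compare}, applied in each group, gives part~1 and
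\begin{equation}\label{eq:Ddiff}
|\D(\wh f)-\D(\fs)|\lesssim\epsilon_\pi+\epsilon_L+\epsilon_\tau .
\end{equation}

\noindent\textbf{Step 3: Upper bound on $|\wh\tau-\ts|$.}
If $\ts=0$ and (i) holds, then $|\wh\D(0)|\le\delta$, so $\wh\tau=0$ by (A). Together
with \eqref{eq:decomp}, this proves part~2.

For part~3 put $\xi=(4\epsilon_\D/C_\D)^\gamma$. Choose $c_0$ so small that
$\xi\le\xi_0$ and $\epsilon_\pi+c_2\xi<c_1$. Then all points of $[\ts,\ts+\xi]$ are
regular. By (iii) and monotonicity,
\begin{equation}\label{eq:sides}
\D\ge\D(\ts)+4\epsilon_\D\ \text{ on }(-\infty,\ts-\xi],\qquad
\D\le\delta-4\epsilon_\D\ \text{ on }[\ts+\xi,\infty).
\end{equation}
We claim that $\epsilon_\tau\le\xi$. If $\delta\le\epsilon_\D$, then $\wh\D>\delta$ on
the first half-line and $\wh\D<-\delta$ on the second, so (B) gives the claim. If
$\delta>\epsilon_\D$, continuity provides a point of $[\ts,\ts+\xi]$ where
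$|\D|\le\delta-\epsilon_\D$, so $|\wh\tau|\le\ts+\xi$ by (A). This suffices when
$\ts=0$. When $\ts>0$, we again have $\wh\D>\delta$ on the first half-line, and (B)
gives $\wh\tau\ge\ts-\xi$.

\medskip\noindent\textbf{Step 4: Upper bound on $|R(\wh f)-R(\fs)|$.}
By \eqref{eq:decomp}, it remains to bound $\ts|\D(\wh f)-\delta|$ when $\ts>0$. If
$\D(0)\le\delta+\epsilon_\D$, then \eqref{eq:sides} forces $\ts<\xi$, and
\eqref{eq:Ddiff} yields the last term of \eqref{eq:risk}.

Otherwise $\wh\D(0)>\delta$, and we show that $|\D(\wh f)-\delta|\lesssim\sqrt{t/n}$.
We may assume $t\le cn$. Let $\kappa$ be the greatest length of $I(\tau)$ on the closed
segment from $0$ to $\wh\tau$. By (B), $|\wh\D(\wh\tau)|\le\delta+\kappa$. By (A),
before reaching $\wh\tau$ the function $\wh\D$ either stays above $\delta$ or jumps
across $[-\delta,\delta]$. The first case gives $\wh\D(\wh\tau)\ge\delta-\kappa$, and
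the second gives $2\delta\le\kappa$. In both cases
$|\wh\D(\wh\tau)-\delta|\le2\kappa$.

By \eqref{eq:dkw} it now suffices to show that $\kappa\lesssim1/n$. The weights
$\wh q_{a,y}$ are positive at $0$ and at $\wh\tau$, hence on the segment. So the
prediction for a calibration curve can change at $\tau$ only if its score $\wh L_a$
equals $\log\{\wh q_{a,0}(\tau)/\wh q_{a,1}(\tau)\}$. Given the labels, $\wh\Delta_a$
is independent of $\wh K_a$ and Gaussian with covariance proportional to $K_a$. Hence,
almost surely, $K_a^{1/2}\wh w_a\ne0$ and the calibration scores in each group are
distinct. Therefore $\kappa\le2c_2/\min_{a,y}n_{a,y}\lesssim1/n$, which proves part~3.

Finally, \eqref{eq:final} follows from parts 1--3, except when $\ts\ne0$ and
$\epsilon_\pi+\epsilon_\D>c_0$. In that case its right side is bounded below by a
constant. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

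\noindent\textbf{Step 1: Conditions (ii) and (iii).}
Let $F_a$ be the distribution function of $\pi_{a,0}e^{-L_a(X)}$ under $P_{a,1}$. For
every real $\tau$,
\begin{equation}\label{eq:DO}
\DO(\tau)=F_1(\pi_{1,1}-\tau)-F_0(\pi_{0,1}+\tau).
\end{equation}
Each $F_a$ is log-normal, with parameters in a fixed compact set. So $F_a'\lesssim1$
everywhere, and $F_a'\gtrsim1$ on any fixed compact subset of $(0,\infty)$. The function
\eqref{eq:DO} is continuous and changes sign, so $\ts$ exists. If $\ts>0$, then
$\DO(\ts)=\delta\ge0$ gives $F_1(\pi_{1,1}-\ts)\ge F_0(C_p)\gtrsim1$, whence
$\pi_{1,1}-\ts\gtrsim1$. The other three weights are at least $C_p$. The case $\ts<0$
is symmetric and $\ts=0$ is immediate, so (ii) holds. For $|\tau-\ts|\le c_1/2$ both
arguments in \eqref{eq:DO} lie in $[c_1/2,1]$, so $-\DO'(\tau)\asymp1$. This gives
(iii) with $\gamma=1$.

\medskip\noindent\textbf{Step 2: The estimation errors.}
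Since $d_E\lesssim1$ for every classifier, we may assume that $r$ is below a small
constant. Work on the intersection of $\mathcal C$ with the event of
Lemma~\ref{l:score}, which has probability at least $1-\eta$. Given the training
sample, let $\wh F_a$ be the distribution function of $\wh\pi_{a,0}e^{-\wh L_a(X)}$
under $P_{a,1}$. The normal variables $\log\wh\pi_{a,0}-\wh L_a(X)$ and
$\log\pi_{a,0}-L_a(X)$ are within $Cr$ in $L^2$, and hence so are their means and their
standard deviations. The derivatives of the $N(\mu,\sigma^2)$ distribution function in
$\mu$ and in $\sigma$ are at most $1/\sigma$ in modulus. Thus
$\sup_x|\wh F_a(x)-F_a(x)|\lesssim r$.

Now $\DO(\wh g_\tau)$ is given by \eqref{eq:DO} with $\wh F$ and $\wh\pi$ in place of
$F$ and $\pi$. As $F_a$ is Lipschitz, $\sup_\tau|\DO(\wh g_\tau)-\DO(\tau)|\lesssim r$.
Together with \eqref{eq:dkw}, this shows that $\mathcal E$ holds with
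$\epsilon_\pi=\epsilon_L=Cr$ and $\epsilon_\D=\bar r$. The conclusions of
Theorem~\ref{thm} therefore apply.

\medskip\noindent\textbf{Step 3: Conclusion.}
If $|\DO(0)|\le\delta-\bar r$, parts 1 and 2 of the theorem give $d_E\lesssim r^2$.
Otherwise parts 1 and 3 give $d_E\lesssim r^2+t/n$ when $\bar r$ is small, and this
bound is trivial when it is not. This proves the first assertion. For the second, fix
$\eta$. Then $\bar r\to0$, so for large $N$ inequality \eqref{eq:risk} applies and its
indicator vanishes. \qed

\subsection{Auxiliary result}

\begin{lemma}\label{l:compare}
Let Assumption~\ref{a2} hold, fix $a$, and let $q_0,q_1\asymp1$. Suppose that real
numbers $\wh q_0,\wh q_1$ and a continuous affine function $\wh L$ satisfy
$|\wh q_y-q_y|\le\epsilon$ and $\|\wh L-L_a\|_{a,y}\le\epsilon$ for both $y$. Let
$\mathcal N$ be the set where
$\ind\{q_1e^{L_a}\ge q_0\}\ne\ind\{\wh q_1e^{\wh L}>\wh q_0\}$. Then
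\[
P_{a,0}(\mathcal N)+P_{a,1}(\mathcal N)\lesssim\epsilon,\qquad
\int_{\mathcal N}|q_0-q_1e^{L_a}|\dd P_{a,0}\lesssim\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Both left sides are bounded, so we may take $\epsilon$ small. Put
\[
T=L_a-\log(q_0/q_1),\qquad U=\wh L-\log(\wh q_0/\wh q_1)-T .
\]
On $\mathcal N$ we have $|T|\le|U|$. Under either $P_{a,y}$ the pair $(T,U)$ is jointly
normal, with $\operatorname{var}T\asymp1$, $\|T\|_{a,y}\lesssim1$ and
$\|U\|_{a,y}\lesssim\epsilon$. Write $U=kT+V$ with
$k=\operatorname{cov}(T,U)/\operatorname{var}T$. Then $V$ is independent of $T$, and
$|k|+\|V\|_{a,y}\lesssim\epsilon$. In particular $|k|\le1/2$, so
$\mathcal N\subseteq\{|T|\le2|V|\}$. Since $T$ has a bounded density, conditioning on
$V$ gives
\[
P_{a,y}(\mathcal N)\lesssim\EE|V|\lesssim\epsilon,\qquad
\int_{\mathcal N}|T|\dd P_{a,y}\lesssim\EE V^2\lesssim\epsilon^2 .
\]
To finish, note that $|q_0-q_1e^{L_a}|=q_0|1-e^T|\le|T|(q_0+q_1e^{L_a})$ and
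$e^{L_a}\dd P_{a,0}=\mathrm dP_{a,1}$.
\end{proof}

\section{Proofs for functional data estimation}

\begin{lemma}\label{l:score}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $J+t\le c\nt$ for a small constant
$c$. With probability at least $1-\eta/3$, step \textbf{S1} is well defined and
$|\wh\pi_{a,y}-\pi_{a,y}|+\|\wh L_a-L_a\|_{a,y}\lesssim r$ for all $a,y$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, with probability at least $1-\eta/6$ we have
$|\wh\pi_{a,y}-\pi_{a,y}|\lesssim\sqrt{t/\nt}$ and $\nt_{a,y}-1\gtrsim\nt$ for all
$a,y$. Condition on such labels, fix $a$ and drop it from the notation. Put
\[
\lambda=\lambda_J,\qquad S=K+\lambda I,\qquad Q=I-\sum_{j\le J}\wh\phi_j\otimes\wh\phi_j .
\]

\noindent\textbf{Step 1: Concentration.}
The covariance of $S^{-1/2}X$ in each cell has norm at most $1$ and trace
\[
\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le J+\frac1\lambda\sum_{j>J}\lambda_j\lesssim J .
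\]
After an orthogonal rotation of the sample, the unbiased sample covariance of $k$
Gaussian curves is an average of $k-1$ independent terms $Z\otimes Z$, with
$Z\sim N(0,K)$. The operator $\wh K$ is a convex combination of two such averages. By
Lemma~\ref{l:conc}, with probability at least $1-\eta/12$,
\begin{equation}\label{eq:conc}
\|S^{-1/2}(\wh K-K)S^{-1/2}\|\le\rho,\qquad \max_y\|S^{-1/2}(\wh\mu_y-\mu_y)\|\le\rho,
\end{equation}
where $\rho=C\sqrt{(J+t)/\nt}\le1/4$. The rest of the proof is deterministic.

By \eqref{eq:conc}, $(3K-\lambda I)/4\preceq\wh K\preceq(5K+\lambda I)/4$. Thus
$S\preceq\frac43(\wh K+\lambda I)$, and the min--max principle gives
$\lambda/2\le\wh\lambda_J\le3\lambda/2$. Since $G$ and $Q$ are diagonal in the
eigenbasis of $\wh K$, it follows that
\begin{equation}\label{eq:ops}
\|S^{1/2}GS^{1/2}\|=\|G^{1/2}SG^{1/2}\|\le4,\qquad
\|S^{1/2}Q\|^2=\|QSQ\|\le4\lambda,\qquad \|\wh KQ\|\le\tfrac32\lambda .
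\end{equation}

\noindent\textbf{Step 2: The discriminant direction.}
Define
\[
P=\sum_{j:\lambda_j\ge3\lambda}\phi_j\otimes\phi_j,\qquad
H=\sum_{j:\lambda_j\ge3\lambda}\lambda_j^{-1}\phi_j\otimes\phi_j,\qquad
w=H^{1/2}h,\qquad \omega=\|h-Ph\|.
\]
Then $K^{1/2}w=Ph$, $\|H\|\le1/(3\lambda)$ and $\|S^{1/2}H^{1/2}\|\le3/2$. As
$\lambda_j<3\lambda_J$ implies $j\ge cJ$, we have
$\omega^2\lesssim\sum_{j\ge cJ}j^{\alpha-2\beta}\lesssim J^{\alpha-2\beta+1}$.

Since $G\wh K=I-Q$, our first identity is
\begin{equation}\label{eq:id1}
\wh w-w=G\big\{(\wh\Delta-\Delta)+K^{1/2}(h-Ph)+(K-\wh K)w\big\}-Qw .
\end{equation}
By \eqref{eq:conc}, $S^{-1/2}$ maps the vector in braces to one of norm at most
$2\rho+\omega+\frac32\rho\|h\|$.

To bound $Qw$, put $M=QH^{1/2}$. Since $H^{1/2}=KH^{3/2}$ and $Q$ commutes with
$\wh K$, we have the second identity
\begin{equation}\label{eq:id2}
M=(\wh KQ)\,M\,H+Q(K-\wh K)H^{3/2}.
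\end{equation}
The first term on the right has norm at most
$\frac32\lambda\|M\|/(3\lambda)=\|M\|/2$; this is the reason for cutting at $3\lambda$.
The second has norm at most
$\|QS^{1/2}\|\,\rho\,\|S^{1/2}H^{1/2}\|\,\|H\|\le\rho/\sqrt\lambda$. Hence
$\|M\|\le2\rho/\sqrt\lambda$, and
\[
\|S^{1/2}Qw\|=\|S^{1/2}QMh\|\le4\rho\|h\|.
\]
Combining this with \eqref{eq:ops}, \eqref{eq:id1} and $\|h\|\lesssim1$ gives
$\|S^{1/2}(\wh w-w)\|\lesssim\rho+\omega$. Consequently
\begin{equation}\label{eq:dir}
\|K^{1/2}\wh w-h\|\lesssim\rho+\omega,\qquad\|S^{1/2}\wh w\|\lesssim1 .
\end{equation}

\noindent\textbf{Step 3: The score.}
Under $P_{a,y}$, the variable $\wh L(X)-L(X)$ has standard deviation
$\|K^{1/2}\wh w-h\|$ and mean
\[
(y-\tfrac12)\ip{K^{1/2}\wh w-h}{h}+\ip{S^{1/2}\wh w}{S^{-1/2}(m-\wh m)} .
\]
By \eqref{eq:conc} and \eqref{eq:dir}, both are at most $C(\rho+\omega)\lesssim r$ in
modulus. A union bound over $a$ completes the proof.
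\end{proof}

\section{Technical lemma}

The second bound below is due to \citet{koltchinskii}. We give the smoothing proof of
\citet{zhivotovskiy}, which builds on ideas of Catoni and co-authors.

\begin{lemma}\label{l:conc}
Let $Z_1,\dots,Z_m$ be i.i.d.\ centred Gaussian vectors in a separable Hilbert space.
Suppose that their covariance $B$ satisfies $\|B\|\le1$ and $\operatorname{tr}B\le d$,
where $d\ge1$. If $u>0$ and $d+u\le m$, then each of the following holds with
probability at least $1-e^{-u}$:
\[
\Big\|\frac1m\sum_iZ_i\Big\|\le2\sqrt{\frac{d+u}m},\qquad
\Big\|\frac1m\sum_iZ_i\otimes Z_i-B\Big\|\le C\sqrt{\frac{d+u}m}.
\]
\end{lemma}

\begin{proof}
The vector $m^{-1/2}\sum_iZ_i$ has the law of $Z_1$, and
$\EE e^{\|Z_1\|^2/4}=\det(I-B/2)^{-1/2}\le e^{d/2}$. Markov's inequality gives the
first bound.

For the second we may assume finite dimension, because the norms of the compressions of
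an operator to the first $k$ basis vectors increase to its norm. Put
\[
F(x,x')=\sum_i\{\ip{Z_i}x\ip{Z_i}{x'}-\ip{Bx}{x'}\},\qquad
E_k=\{x:\|B^{1/2}x\|\le k\},\qquad \nu=N(0,I/d).
\]
For $x,x'\in E_3$, each summand is a centred product of two normal variables of
variance at most $9$, and so is sub-exponential with bounded norm. Thus
$\EE e^{sF(x,x')}\le e^{Cms^2}$ for $0<s\le c$. Take $s=c\sqrt{(d+u)/m}$. By Markov's
inequality, with probability at least $1-e^{-u}$,
\[
\Psi:=\iint_{E_3\times E_3}e^{sF}\dd\nu\dd\nu\le e^{Cms^2+u}.
\]
The set $E_2$ is symmetric, and $\nu(E_2)\ge3/4$ because
$\int\|B^{1/2}x\|^2\dd\nu\le1$. For any unit vectors $v,v'$, the sets $v+E_2$ and
$v'+E_2$ lie in $E_3$. A shift of variables and Jensen's inequality give
\[
\Psi\ge\iint_{E_2\times E_2}e^{sF(v+x,v'+x')-d\ip vx-d\ip{v'}{x'}-d}\dd\nu(x)\dd\nu(x')
\ge\tfrac9{16}\,e^{sF(v,v')-d},
\]
since $F$ is bilinear and every term involving $x$ or $x'$ averages to zero. Hence
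$F(v,v')\le Cms+(d+u+1)/s\lesssim\sqrt{m(d+u)}$ simultaneously for all unit $v,v'$.
\end{proof}

\section{Two examples}\label{app:ex}

\noindent\textbf{Regularity in Proposition~\ref{prop}.}
Let $\PP(Y=1)=1/2$, $s_a=-\pi_{a,1}$ and $b_a=\pi_{a,0}$. Then $\D(f)=R(f)-1/2$ and
$q_{a,y}(\tau)=(1+\tau)\pi_{a,y}$. So $g_\tau$ is the Bayes rule for all $\tau>-1$, and
$g_{-1}\equiv1$. For small $\delta>0$ we get $\ts=-1$ and $R(\fs)=1/2$. However, a
mixture of these two rules has risk $1/2-\delta$ and satisfies the constraint.

\medskip\noindent\textbf{The last term of \eqref{eq:risk}.}
Take $\D=\DO$, $\lambda_{a,j}=j^{-2}$, $\Delta_a=\phi_{a,1}$ and $J=2$, so that
$\omega=0$ in the proof of Lemma~\ref{l:score}. Fix class probabilities with
$\pi_{1,1}/\pi_{1,0}>\pi_{0,1}/\pi_{0,0}$, so that $\DO(0)>0$. Let $\nt=N\to\infty$,
$n=N^2$ and $\eta=1/N$. Fix a large number $k$ and set $\delta=\DO(k^2/\sqrt N)$. Then
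$\ts=k^2/\sqrt N$, and (i)--(iii) hold by Appendix~\ref{app:cor}, with errors tending
to zero. Put $\tau'=\ts+k/\sqrt N$. Implicit constants below do not depend on $k$.

Consider the event that, for all $a,y$,
\[
|\wh\pi_{a,y}-q_{a,y}(\tau')|\le N^{-1/2},\qquad
\|\wh L_a-L_a\|_{a,y}\lesssim N^{-1/2},\qquad
|\wh\D(0)-\DO(\wh g_0)|\lesssim N^{-1}.
\]
The weights $q_{a,y}(\tau')$ sum to one. By the multinomial central limit theorem, the
probability of the first condition therefore tends to a positive limit. Given the
training labels, the second has probability at least $1/2$, by the proof of
Lemma~\ref{l:score} with a constant failure probability. Given the training sample, so
has the third, by \eqref{eq:dkw}. The event thus has probability greater than $\eta$
for large $N$.

On this event, Lemma~\ref{l:compare} gives
$|\DO(\wh g_0)-\DO(\tau')|\lesssim N^{-1/2}$, so $\delta-\DO(\wh g_0)\asymp k/\sqrt N$.
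Hence $|\wh\D(0)|\le\delta$, $\wh\tau=0$ and $\wh f=\wh g_0$. Lemma~\ref{l:compare}
with the weights $q_{a,y}(\ts)$, together with \eqref{eq:decomp}, now gives
\[
d_E(\wh f,\fs)\lesssim k^2/N,\qquad R(\wh f)-R(\fs)\gtrsim k^3/N,\qquad
\ts\sqrt{t/n}=o(1/N).
\]
Since $k$ is arbitrary, there is no constant $C$ for which
$|R(\wh f)-R(\fs)|\le C\{d_E(\wh f,\fs)+|\ts|\sqrt{t/n}\}$ holds with probability at
least $1-\eta$ throughout the band.

\end{document}
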